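# Start small, step small: A study in accelerated NNLS and its sharp step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hadamard reparametrization removes the constraints from non-negative least squares (NNLS), and a small initialization scale $\alpha$ biases the resulting dynamics toward sparse solutions. Chou et al. (2025) proved an $\mathcal O(1/t^2)$ rate for an accelerated flow of this kind, proposed a discretization for two layers, and left the discrete analysis open. We show that the critical step size of this discretization is of order $1/\log(1/\alpha)$, with constants depending on the instance. For step sizes $\eta\le c_0/\log(1/\alpha)$, the method converges on every instance at the rate $\mathcal O(\log(1/\alpha)/(\eta k^2))$ and has the same limit as gradient flow. If $\eta\le1$ and $\eta\log(1/\alpha)$ is large, its loss is unbounded for most initialization scales, on almost every instance not solved by zero. The divergence extends to a class of discretizations that includes the standard accelerated entropic method. Consequently, on these instances, the best constant in an $\mathcal O(1/k^2)$ guarantee that is robust to the initialization scale is of order $\log^2(1/\alpha)$, whereas the flow has constant $\mathcal O(\log(1/\alpha))$.

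## 1 INTRODUCTION

Gradient methods on overparametrized models tend to select simple solutions without being told to do so. For diagonal linear networks, this effect is governed by the initialization: the closer gradient flow starts to the origin, the closer its limit comes to minimizing the $\ell_1$-norm (Woodworth et al., 2020; Chou et al., 2023). A small initialization also creates a long initial plateau of the loss, which makes acceleration attractive.

Chou et al. (2025) brought these ideas to *non-negative least squares*. Given $A\in\mathbb R^{M\times N}$ and $b\in\mathbb R^M$, the task is to find a point of
$$S_+:=\operatorname*{arg\,min}_{x\ge0}\ \ell(x),\qquad \ell(x):=\tfrac12\|Ax-b\|^2.\tag{NNLS}$$
Write $\ell_+$ for the optimal value. They showed that gradient flow on $u\mapsto\ell(u^{\odot L})$ solves (NNLS) at the rate $\mathcal O(1/t)$. For $L=2$ and the initial product $x_0=u_0^{\odot2}>0$, the limit is
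$$x_\infty:=\operatorname*{arg\,min}_{x\in S_+}\ \mathrm{KL}(x,x_0).\tag{1}$$
They also studied an accelerated flow, which for $L=2$ reads
$$\xi'=-\tfrac t2\,\xi\odot\nabla\ell(x),\qquad x'=\tfrac2t(\xi-x),\qquad \xi(0)=x(0)=x_0,\tag{ACC}$$
and proved that $\ell(x(t))-\ell_+\le4\,\mathrm{KL}(x_+,x_0)/t^2$ for $x_+\in S_+$. Their experiments use the discretization
$$x_{k+1}=\frac{(k+2)x_k+2\xi_k}{k+4},\qquad \xi_{k+1}=\xi_k\odot\exp\Big(-\eta\,\frac{k+2}2\,\nabla\ell(x_{k+1})\Big),\tag{DACC}$$
where $\xi_0=x_0$ and step $k$ corresponds to time $t\approx\sqrt\eta\,k$. Section 2.3 of their paper poses the analysis of a discrete version of (ACC) as an open question.

In this paper, we determine how much of the continuous guarantee survives. We fix a vector $v>0$, for instance $v=\mathbf 1$, and initialize at
$$x_0=\xi_0=\alpha v,\qquad \Lambda:=\log(1/\alpha)\ge1 .$$
The guarantee for (ACC) is then $\mathcal O(\Lambda/t^2)$. If it carried over with a step size independent of $\alpha$, the plateau would last $\mathcal O(\sqrt\Lambda)$ iterations. We show that it carries over when $\eta\Lambda$ is small, and that the method generically diverges when $\eta\Lambda$ is large.

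**Remark 1.1.** Appendix H of Chou et al. (2025) states the discretization for $L=2$ without an iteration index in the argument of $\nabla\ell$. We execute its two updates in order, so the gradient is taken at $x_{k+1}$. Our $\alpha$ is the scale of the product $u^{\odot 2}$. Using the scale of $u$ instead changes $\Lambda$ by a factor of two.

### 1.1 Contribution and Outline

All constants below may depend on $A$, $b$ and $v$, but not on $\alpha$, $\eta$ or $k$.

- On every instance, (DACC) with $\eta\le c_0/\Lambda$ has error $\mathcal O(\Lambda/(\eta k^2))$ and converges to $x_\infty$, cf. Theorem 2.1. This answers the open question for two layers.
- On almost every instance with $0\notin S_+$, the loss is unbounded for most $\Lambda\in[\Lambda_0,2\Lambda_0]$ once $\eta\le1$ and $\eta\Lambda_0$ is large, cf. Theorem 2.3. This holds for a class of discretizations of (ACC).
- On these instances, any step size $\eta\le 1$ that keeps the loss bounded for a fixed fraction of $[\Lambda_0,2\Lambda_0]$ leaves a plateau of $\Omega(\Lambda_0)$ iterations, cf. Corollary 2.5. Unaccelerated mirror descent already matches this, cf. Proposition 2.6.

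Section 2 states the results, and Section 3 discusses their limits. The appendix contains a discussion of related work and all proofs.

### 1.2 Notation

The columns of $A$ are $a_1,\dots,a_N$. The vector $b_+:=Ax_+$ is the same for all $x_+\in S_+$. We write $\|\cdot\|$ for the Euclidean norm and $\odot$ for the entry-wise product. Scalar functions, quotients and inequalities act entry-wise on vectors. We set
$$\mathrm{KL}(x,y)=\sum_i\big(x_i\log(x_i/y_i)-x_i+y_i\big),$$
where a term with $x_i=0$ equals $y_i$. The notation $f\lesssim g$ means $f\le Cg$ for a constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

## 2 THEORETICAL RESULTS

We show (i) that (DACC) converges below the threshold $\eta\asymp1/\Lambda$, see Section 2.1, (ii) that it generically diverges above it, see Section 2.2, and (iii) what this implies for the number of iterations, see Section 2.3.

### 2.1 Convergence rate below the threshold

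The first result needs no assumption on the data. The system $Ax=b$ may have no non-negative solution, and $S_+$ may be unbounded or lie in the boundary of the orthant.

**Theorem 2.1.** *Let $A\in\mathbb R^{M\times N}$, $b\in\mathbb R^M$ and $v>0$. There are $c_0,C>0$, depending only on $A,b,v$, such that for all $\Lambda\ge1$ and $0<\eta\le c_0/\Lambda$, the iterates of* (DACC) *satisfy*
$$\ell(x_k)-\ell_+\le\frac{C\Lambda}{\eta k^2}\qquad\text{for all }k\ge1 .$$
*Moreover, $x_k$ converges to the point $x_\infty$ in* (1).

*Proof sketch.* In dual variables, (DACC) is a symplectic integrator with friction of order $1/k$. Since the friction vanishes, a small fixed energy error per step could eventually outweigh it. We construct a modified energy whose error per step is bounded by an arbitrarily high power of the current energy level. We then show that each doubling of $k$ reduces this level by a fixed factor. The full proof is in Appendix B. ∎

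As $v$ is arbitrary, every positive initialization is covered. Since the limit is exactly that of gradient flow, the $\ell_1$-bias established by Chou et al. (2025) for $L=2$ and $v=\mathbf 1$ also holds for (DACC).

### 2.2 Divergence above the threshold

In (ACC), $x(t)=\int_0^t(2s/t^2)\,\xi(s)\,ds$. Our lower bound uses only the order of magnitude of these averaging weights.

**Definition 2.2.** An *averaging scheme* is an iteration
$$z_k=\sum_{j=0}^k\omega_{jk}\xi_j,\qquad \xi_{k+1}=\xi_k\odot\exp\big(-\eta\sigma_k\nabla\ell(z_k)\big)$$
with fixed coefficients $\omega_{jk}\ge0$, $\sum_j\omega_{jk}=1$, such that for some $\Theta\ge1$,
$$\frac1\Theta\le\frac{\sigma_k}{k+1}\le\Theta,\qquad \frac1\Theta\le\frac{(k+1)^2}{j+1}\,\omega_{jk}\le\Theta .$$
The lower bound on $\omega_{jk}$ is required only for $j\ge1$.

An instance $(A,b)$ is *nondegenerate* if the largest entry of $A^\top b$ is positive and attained only once, and each column of $A^\top A$ has nonzero, pairwise distinct entries.

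The method (DACC) is an averaging scheme with $\sigma_k=(k+2)/2$ and $z_k=x_{k+1}$, because
$$(k+2)(k+3)\,x_k=6\xi_0+\sum_{j<k}2(j+3)\xi_j.\tag{2}$$
So is the entropic version of the accelerated method of Auslender and Teboulle (2006) and Tseng (2008). It uses $\sigma_k^{-1}=\theta_k=2/(k+2)$ and
$$z_k=(1-\theta_k)x_k+\theta_k\xi_k,\qquad x_{k+1}=(1-\theta_k)x_k+\theta_k\xi_{k+1}.$$
Its weights are $\omega_{jk}=\frac{2j}{(k+1)(k+2)}$ for $j<k$ and $\omega_{kk}=\frac{4k+2}{(k+1)(k+2)}$.

**Theorem 2.3.** *Fix a nondegenerate instance, a vector $v>0$ and an averaging scheme. There are $C,P_0$, depending only on $A,b,v,\Theta$, with the following property. Let $0<\eta\le1$ and $P:=\sqrt{\eta\Lambda_0}\ge P_0$. For all $\Lambda\in[\Lambda_0,2\Lambda_0]$ outside a set of Lebesgue measure at most*
$$C\,\frac{\log P}{P}\,\Lambda_0,$$
*the scheme started at $e^{-\Lambda}v$ satisfies $\sup_k\ell(z_k)=\infty$. More precisely, there are times $m_1<m_2<\cdots$ with $\|Az_{m_n}\|\ge P_n$, where $P_1=P$ and $P_{n+1}=e^{P_n/4}$.*

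*Proof sketch.* When the plateau ends, the leading entry of $\log\xi_k$ grows by about $P$ per step. It typically overshoots by an amount of that order, which produces an exponentially large gradient. The next overshoot is then much larger, and the process repeats. At each stage, we discard the values of $\Lambda$ for which the overshoot is unusually small or two coordinates nearly tie. The discarded fractions are summable. The full proof is in Appendix C. ∎

**Remark 2.4.** The vector $A^\top b$ has a positive entry exactly when $0\notin S_+$. The other nondegeneracy conditions fail only on zero sets of nonzero polynomials. Hence almost every instance with $0\notin S_+$ is nondegenerate. So is the scalar problem $A=b=1$. So is, almost surely, a Gaussian matrix with $b=Ax_*$ for a fixed nonzero $x_*\ge0$, since $\langle x_*,A^\top b\rangle=\|b\|^2>0$.

On all these instances and for every fixed $\eta\in(0,1]$, however small, the values of $\Lambda$ with bounded loss have asymptotic density zero.

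### 2.3 The cost of a small initialization

**Corollary 2.5.** *In the setting of Theorem 2.3, fix $\vartheta\in(0,1]$. There is $c_1>0$ such that the following holds for all sufficiently large $\Lambda_0$. If $\eta\in(0,1]$ keeps the loss bounded on a subset of $[\Lambda_0,2\Lambda_0]$ of measure at least $\vartheta\Lambda_0$, then for every $\Lambda\in[\Lambda_0,2\Lambda_0]$,*
$$\ell(z_k)-\ell_+\ge\tfrac12\big(\ell(0)-\ell_+\big)>0\qquad\text{for all }k\le c_1\Lambda .$$
*In particular, $\sup_kk^2(\ell(z_k)-\ell_+)\gtrsim\Lambda^2$. For* (DACC)*, the step size $\eta=c_0/(2\Lambda_0)$ attains this order on the whole interval.*

For comparison, the unaccelerated method tolerates a step size independent of $\alpha$.

**Proposition 2.6.** *For all $A,b$ and $v>0$, there are $\eta_0,C>0$ such that, for all $\Lambda\ge1$ and $0<\eta\le\eta_0$, the iteration $\xi_{k+1}=\xi_k\odot\exp(-\eta\nabla\ell(\xi_k))$ started at $e^{-\Lambda}v$ satisfies $\ell(\xi_k)-\ell_+\le C\Lambda/(\eta k)$ for $k\ge 1$.*

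Both statements are proved in Appendix D. They show that, at a fixed small accuracy and under the hypotheses of the corollary, discretization removes the flow's speed-up from $\Lambda$ to $\sqrt\Lambda$.

## 3 CONCLUSION

We have identified the order of the critical step size for the accelerated NNLS method of Chou et al. (2025). Below it, the method keeps the $\mathcal O(1/t^2)$ guarantee of its flow and selects the same solution as gradient flow. Above it, on generic instances, most initialization scales lead to unbounded loss.

Our results concern two layers, and we have not tracked how the constants depend on $A$ and $b$. The lower bound allows exceptional initializations and does not cover adaptive step sizes or restarts. Whether such modifications can recover a plateau of length $\mathcal O(\sqrt\Lambda)$ while preserving the limit (1) is a natural next question.

# Supplementary Materials

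## A RELATED WORK — EXTENDED

### A.1 Related work — Accelerated and entropic mirror descent

The flow (ACC) has the form of the accelerated mirror descent equation of Krichene et al. (2015). Its established discrete counterparts use an additional averaging or proximal step, and their guarantees rest on strong convexity of the mirror map (Auslender and Teboulle, 2006; Tseng, 2008; Krichene et al., 2015; Dobson et al., 2024). The method (DACC) has no such step, and the entropy is not strongly convex on the orthant.

For unaccelerated entropic descent on linear systems, Malitsky and Posch (2025) prove convergence with Polyak-type steps and list acceleration as a future direction. They also show that any given step size is unstable for a suitable $b$. In Theorem 2.3, the data are fixed and the step size may be arbitrarily small.

Dragomir et al. (2022) and Aguirre and Ostrovskii (2026) rule out acceleration over classes of relatively smooth functions, using hard instances whose dimension grows with the number of iterations. Our lower bound concerns a narrower class of methods, but holds on almost every fixed least squares problem with $0\notin S_+$.

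Sakabe (2026) identifies accelerated mirror descent for a squared norm with inertial dynamics on a conjugate function. The change of variables (B.3) below is a discrete instance of that idea.

### A.2 Related work — Modified energies and parameter exclusion

Exponentially accurate modified energies for symplectic maps are classical (Benettin and Giorgilli, 1994; Hairer et al., 2006). França et al. (2021) and Muehlebach and Jordan (2021) use modified energies in optimization. Building such objects from finite differences along an orbit is an idea of Skeel and Hardy (2001); see also Gelfreich and Vieiro (2018).

We need a variant whose accuracy improves as the energy decreases at a fixed step size. It must be uniform in $\alpha$ and valid when the potential has no minimizer. Lemma B.4 provides it.

The inductive removal of parameters in Appendix C follows the strategy introduced by Jakobson (1981) in one-dimensional dynamics.

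## B PROOF OF THEOREM 2.1

In this appendix, implied constants depend only on $A,b,v$. We put
$$\delta:=\eta\Lambda,\qquad\varrho:=\delta^{1/4},$$
and assume that $\delta$ is small. Note that $\eta\le\delta$.

### B.1 The dual recursion

Let $g:=A^\top(b_+-b)$. The optimality conditions give $g\ge0$ and $\langle g,x_+\rangle=0$ for $x_+\in S_+$. Hence
$$\ell(x)-\ell_+=\tfrac12\|Ax-b_+\|^2+\langle g,x\rangle .\tag{B.1}$$
With $J:=\{i:g_i=0\}$, the set $S_+$ consists of the vectors $x\ge0$ supported in $J$ with $Ax=b_+$. Fix $x^\circ\in S_+$ whose support $I\subset J$ is maximal. Then $\mathrm{KL}(x^\circ,x_0)\lesssim\Lambda$.

We will use the elementary inequalities
$$\begin{gathered}\|x-y\|_1^2\le2(\|x\|_1+\|y\|_1)\,\mathrm{KL}(x,y),\\ \|x\|_1\lesssim\|y\|_1+\mathrm{KL}(x,y),\qquad \|y\|_1\lesssim\|x\|_1+\mathrm{KL}(x,y).\end{gathered}\tag{B.2}$$
All three follow from $\mathrm{KL}(x,y)\ge\|\sqrt x-\sqrt y\|^2$.

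Define
$$p_k:=-\eta\,\frac{k+1}2(Ax_k-b_+),\qquad \lambda_0:=0,\qquad \lambda_{k+1}:=\lambda_k+p_{k+1}.$$
Substitution in (DACC) gives
$$\xi_k=x_0\odot\exp\Big(A^\top\lambda_k-\eta\,\frac{k(k+3)}4\,g\Big),\qquad p_{k+1}=\beta_kp_k-\gamma_k\eta(A\xi_k-b_+),\tag{B.3}$$
where $\beta_k=1-\frac k{(k+1)(k+4)}$ and $\gamma_k=\frac{k+2}{k+4}$.

The first lemma shows that $\xi_k$ is bounded on average, uniformly in $\Lambda$.

**Lemma B.1.**

*(a) If $\xi=x_0\odot\exp(A^\top\lambda-\tau g)$ with $\tau\ge0$, then $\Lambda\|\xi\|_1\le\langle A\xi-b_+,\lambda\rangle+C\Lambda$.*

*(b) If $\|p_j\|\lesssim\sqrt\delta$ for $j\le k+1$, then $\sum_{j\le k}\|\xi_j\|_1\lesssim k+1$.*

*Proof.* We have
$$\langle A\xi-b_+,\lambda\rangle=\langle\xi-x^\circ,\ \Lambda\mathbf 1+\log(\xi/v)+\tau g\rangle .$$
The term containing $g$ is non-negative. Each function $t\mapsto(t-x_i^\circ)\log(t/v_i)$ is bounded below on $(0,\infty)$. This proves (a).

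By (B.3) and summation by parts,
$$\sum_{j\le k}\gamma_j\eta\langle A\xi_j-b_+,\lambda_j\rangle=\sum_{j=1}^k\|p_j\|^2-\langle p_{k+1},\lambda_k\rangle-\sum_{j\le k}(1-\beta_j)\langle p_j,\lambda_j\rangle .$$
The right side is $\mathcal O(k\delta)$, since $\|\lambda_j\|\lesssim j\sqrt\delta$. Apply (a), use $\frac12\le\gamma_j\le1$, and divide by $\eta\Lambda=\delta$. ∎

Let $\xi(\lambda)$ equal $x_0\odot e^{A^\top\lambda}$ on $J$ and zero elsewhere. Set $w(\lambda):=\eta\,\xi(\lambda)$ and
$$\Psi(\lambda):=\eta\,\mathrm{KL}(x_\infty,\xi(\lambda))=\sum_iw_i(\lambda)-\eta\langle b_+,\lambda\rangle+\text{const}.$$
The function $\Psi$ is convex and non-negative, extends to an entire function, and satisfies $\nabla\Psi=A(w-\eta x_\infty)$. It need not have a minimizer.

**Lemma B.2.**

*(a) We have $\Psi(\lambda)\le\eta\,\mathrm{KL}(x^\circ,\xi(\lambda))$. If $\Psi(\lambda)\lesssim\delta$, then*
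$$\|w(\lambda)\|_1+\eta\|x_\infty\|_1\lesssim\delta,\qquad\|w(\lambda)-\eta x_\infty\|_1\lesssim\sqrt{\delta\,\Psi(\lambda)} .$$

*(b) For each $\theta\in(0,1]$, there is $\mu$ with $\Psi(\mu)\le\eta\theta$ and $\|\mu\|\lesssim\Lambda+\log(1/\theta)$.*

*Proof.* Since $Ax^\circ=Ax_\infty$,
$$\mathrm{KL}(x^\circ,\xi(\lambda))-\mathrm{KL}(x_\infty,\xi(\lambda))=\mathrm{KL}(x^\circ,x_0)-\mathrm{KL}(x_\infty,x_0)\in[0,C\Lambda].$$
Also $\mathrm{KL}(x_\infty,x_0)\lesssim\Lambda$, so $\|x_\infty\|_1\lesssim\Lambda$ by (B.2). The rest of (a) follows from (B.2).

For (b), note that $x_\infty$ has support $I$. Otherwise $\mathrm{KL}(\cdot,x_0)$ would have derivative $-\infty$ at $x_\infty$ in the direction of $x^\circ$. Stationarity therefore gives $\mu_0$ with $\log(x_{\infty,i}/x_{0,i})=\langle a_i,\mu_0\rangle$ for $i\in I$. It follows that
$$\mathrm{KL}(x^\circ,x_\infty)=\mathrm{KL}(x^\circ,x_0)-\mathrm{KL}(x_\infty,x_0)\lesssim\Lambda .$$
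Thus $|\log x_{\infty,i}|\lesssim\Lambda$ on $I$, and the least-norm choice of $\mu_0$ has $\|\mu_0\|\lesssim\Lambda$.

Every solvable linear program has a strictly complementary primal-dual solution (Goldman and Tucker, 1956). Apply this to $S_+$ with zero objective. It yields a vector $d$ with $\langle a_i,d\rangle=0$ on $I$ and $\langle a_i,d\rangle\le-1$ on $J\setminus I$.

Take $\mu=\mu_0+(C\Lambda+\log(1/\theta))d$ with $C$ large. Then $\xi(\mu)$ equals $x_\infty$ on $I$, and its other entries sum to at most $\theta$. ∎

We will control the energy
$$e_k:=\tfrac12\|p_k\|^2+\Psi(\lambda_k).$$
A first-order estimate suffices on the time scale of the plateau.

**Lemma B.3.** *There is $C_0\ge1$ with the following property. For every $T\ge1$ and all sufficiently small $\delta$, depending on $T$, we have $e_k\le C_0\delta$ for $k\le k_0:=\lceil T\sqrt{\Lambda/\eta}\,\rceil$.*

*Proof.* Put $\hat e_k:=\eta\,\mathrm{KL}(x^\circ,\xi_k)+\|p_k\|^2/(2\gamma_k)$. Then $e_k\le\hat e_k$ by Lemma B.2(a). Choose $C_0$ so that $\hat e_0\le C_0\delta/2$.

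Suppose that $\hat e_j\le C_0\delta$ for $j\le k<k_0$. Then $\eta\|\xi_j\|_1\lesssim\delta$ by (B.2), and so $\|p_{j+1}\|\lesssim\sqrt\delta$. The factor involving $g$ in (B.3) can only decrease $\mathrm{KL}(x^\circ,\cdot)$, because $x^\circ$ vanishes outside $J$. Taylor's theorem gives
$$\eta\,\mathrm{KL}(x^\circ,\xi_{j+1})-\eta\,\mathrm{KL}(x^\circ,\xi_j)\le\eta\langle A\xi_j-b_+,p_{j+1}\rangle+C\eta\|\xi_j\|_1\delta .$$
By (B.3), the first term on the right is at most $(\|p_j\|^2-\|p_{j+1}\|^2)/(2\gamma_j)$. Since $\gamma_j$ increases, Lemma B.1(b) yields
$$\hat e_{k+1}\le\hat e_0+C\delta\eta k_0\le\tfrac12C_0\delta+2CT\delta^{3/2}\le C_0\delta .\qquad∎$$

### B.2 An almost conserved energy

For large $k$, (B.3) is a perturbation of the invertible map
$$\Phi(\lambda,p):=\big(\lambda+p-\nabla\Psi(\lambda),\ p-\nabla\Psi(\lambda)\big).$$

**Lemma B.4.** *Let $\nu\ge2$, and let $\delta$ be sufficiently small depending on $\nu$. For every $0<E\le C_0\delta$, there is a smooth real function $H(\lambda,p)$ such that, whenever $\Psi(\lambda)\le3E$ and $\|p\|\le3\sqrt E$,*
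$$\big|H-\tfrac12\|p\|^2-\Psi(\lambda)\big|\lesssim\varrho E,\qquad\|\nabla_pH-p\|\lesssim\varrho\sqrt E,\qquad|H\circ\Phi-H|\le\|w(\lambda)\|_1E^\nu .$$
*The implied constants do not depend on $\nu$.*

*Proof.* Let $n:=\lceil\nu\log(1/E)\rceil$. Fix a real $\lambda$ with $\Psi(\lambda)\le3E$. We allow complex $p$ with $\|p\|\le4\sqrt E$ and extend $\langle\cdot,\cdot\rangle$ bilinearly. For $j\in\mathbb Z$, write
$$(\lambda(j),q(j)):=\Phi^j(\lambda,p),\qquad w(j):=w(\lambda(j)),\qquad\psi(j):=\Psi(\lambda(j)).$$
Let $\Delta f(j)=f(j+1)-f(j)$, $F:=\Delta q$ and $y(j):=A^\top q(j+1)$. Then
$$\begin{gathered}F=-A(w-\eta x_\infty),\qquad\Delta w=w\odot(e^y-\mathbf 1),\\ \Delta\psi=\langle w-\eta x_\infty,y\rangle+\langle w,e^y-\mathbf 1-y\rangle .\end{gathered}\tag{B.4}$$

*Step 1: Bounds on all finite differences.* For a scalar sequence $f$ on a finite integer interval, put
$$|f|_s:=\sum_{i\ge0}\frac{s^i}{i!}\max|\Delta^if| .$$
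Each maximum runs over the positions where the difference is defined, so the sum is finite. For vector sequences, we sum over components. The discrete Leibniz rule shows that $|\cdot|_s$ is submultiplicative. Moreover, $\frac d{ds}|f|_s=|\Delta f|_s$.

We claim that for $1\le r\le n$, on the interval $[-r-1,r+1]$,
$$|q|_{16r}+\varrho^{-1}|w-\eta x_\infty|_{16r}\lesssim\sqrt E\,e^{C\varrho r}.\tag{B.5}$$
For small $\delta$, the right side is $\mathcal O(E^{1/3})$, which is much smaller than $\varrho$.

First consider $X(j):=\|q(j)\|_1+\varrho^{-1}\|w(j)-\eta x_\infty\|_1$. Lemma B.2(a) gives $X(0)\lesssim\sqrt E$. While $X(j)\le\varrho$, we have $\|w(j)\|_1\lesssim\varrho^2$, and the formulas for $\Phi$ and $\Phi^{-1}$ give $X(j\pm1)\le(1+C\varrho)X(j)$. By induction, $X\lesssim\sqrt E\,e^{C\varrho r}$ on the interval.

This bounds $\mathcal X(s):=|q|_s+\varrho^{-1}|w-\eta x_\infty|_s$ at $s=0$. While $\mathcal X(s)\le\varrho$, (B.4) and submultiplicativity give $\mathcal X'(s)\le C\varrho\,\mathcal X(s)$. Grönwall's inequality proves (B.5).

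Since $i!\le(16r)^i$ for $i\le2r$, (B.4) and (B.5) imply, on the same interval,
$$\|\Delta^iF\|\lesssim\varrho\sqrt E\,e^{C\varrho r},\qquad|\Delta^{i+1}\psi|\lesssim\varrho E\,e^{C\varrho r}\qquad(0\le i\le2r).\tag{B.6}$$

*Step 2: Definition of $H$.* Write
$$\mathsf Cf(j)=\tfrac12\big(f(j+1)-f(j-1)\big),\qquad\mathsf Sf(j)=f(j+1)-2f(j)+f(j-1),$$
and $f^-(j)=f(j-1)$. By Stirling's interpolation formula, the derivative at $0$ of the polynomial interpolating $f$ on $\{-n,\dots,n\}$ is $\mathsf Df(0)$, where
$$\mathsf D:=\sum_{r=0}^{n-1}\pi_r\,\mathsf C\mathsf S^r,\qquad \pi_r:=(-1)^r\frac{(r!)^2}{(2r+1)!},\qquad|\pi_r|\le4^{-r}.$$
Direct expansion gives
$$\begin{aligned}\langle f,\mathsf Sh\rangle-\langle\mathsf Sf,h\rangle&=\Delta\big(\langle f^-,h\rangle-\langle f,h^-\rangle\big),\\ \langle f,\mathsf Ch\rangle+\langle\mathsf Cf,h\rangle&=\tfrac12\Delta\big(\langle f^-,h\rangle+\langle f,h^-\rangle\big).\end{aligned}$$
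Applying the first identity $r-1$ times shows that $\langle F,\mathsf C\mathsf S^{r-1}F\rangle-\langle\mathsf S^{r-1}F,\mathsf CF\rangle$ is an exact difference. The second identity shows the same for the sum of these two terms. Hence
$$\langle F,\mathsf C\mathsf S^{r-1}F\rangle=\Delta B_r .$$
Here $B_r(0)$ is a combination, with bounded coefficients, of $\mathcal O(r)$ inner products of differences of $F$ of order at most $2r$ on $[-r,r]$. By (B.6), $|B_r(0)|\lesssim r\varrho^2Ee^{C\varrho r}$.

Define $H(\lambda,p)$ as the value at $j=0$ of the sequence
$$\tfrac12\langle q,q\rangle+\sum_{r=1}^{n-1}\pi_rB_r+\tfrac12\sum_{r=0}^{n-1}\pi_r\,\mathsf S^r(\psi+\psi^-).$$
This is an entire function, real on real arguments. The value of the sequence at $j=1$ is $H(\Phi(\lambda,p))$. By (B.6),
$$\big|H-\tfrac12\langle p,p\rangle-\Psi(\lambda)\big|\lesssim\varrho E\sum_{r\ge0}(r+1)4^{-r}e^{C\varrho r}\lesssim\varrho E .$$
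This is the first assertion. Cauchy's estimate in $p$ gives the second.

*Step 3: The error in one step.* We have $\mathsf S\lambda(\cdot)=F$, $\langle F,\mathsf C\lambda(\cdot)\rangle=\frac12\Delta\langle q,q\rangle$ and $\mathsf C\psi=\frac12\Delta(\psi+\psi^-)$. Therefore
$$H\circ\Phi-H=\mathsf D\psi(0)-\langle\nabla\Psi(\lambda),\mathsf D\lambda(0)\rangle=\sum_iw_i(\lambda)\,\big(\mathsf De^{u_i}-\mathsf Du_i\big)(0),\tag{B.7}$$
where $u_i(j):=\langle a_i,\lambda(j)-\lambda\rangle$. The linear part of $\Psi$ cancels.

Fix $i$. By (B.5) with $r=n$, we have on $[-n,n]$, for $1\le l\le2n$,
$$|\Delta^lu_i|\le C\,(l-1)!\,(16n)^{1-l}E^{1/3}\le l!\,(16n)^{-l},$$
because $nE^{1/3}$ is small. Let $U$ be the polynomial interpolating $u_i$ on $\{-n,\dots,n\}$. Newton's formula with the nodes ordered as $0,1,-1,2,-2,\dots$ gives
$$|U(z)|\le\sum_{l\ge1}(5/16)^l\le1\qquad\text{for }|z|\le4n .$$
The function $f=e^U$ agrees with $e^{u_i}$ at the nodes, and $f'(0)=U'(0)=\mathsf Du_i(0)$. With $\Pi(z)=\prod_{|j|\le n}(z-j)$, Hermite's remainder formula yields
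$$|f'(0)-\mathsf Df(0)|=\frac{|\Pi'(0)|}{2\pi}\left|\oint_{|z|=4n}\frac{f(z)}{z\,\Pi(z)}\,dz\right|\le\frac{e\,(n!)^2}{(3n)^{2n+1}}\le9^{-n}\le E^\nu .$$
Inserting this in (B.7) proves the last assertion. ∎

### B.3 Decay of the energy

*Proof of Theorem 2.1.* We choose parameters in the following order:

1. a small $\kappa\in(0,\frac12]$;
2. an exponent $\nu\ge2$ with $(1-\kappa)^{\nu-1}\le\frac12$;
3. a large $T$;
4. a small upper bound $c_0$ on $\delta$.

The last two choices ensure in particular that $\varepsilon:=1/T+\varrho\le\kappa$. In Steps 1–3, implied constants do not depend on these parameters.

Put $K_j:=2^jk_0$ and $E_j:=C_0\delta(1-\kappa)^j$. We prove by induction that
$$e_{K_j}\le E_j,\qquad e_k\le2E_j\quad(K_j\le k\le2K_j).\tag{B.8}$$
Lemma B.3 gives $e_{K_0}\le E_0$. Fix $j$ and write $K=K_j$, $E=E_j$. Assume that $e_K\le E$ and that (B.8) holds for all earlier indices.

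*Step 1: The perturbation.* Let $K\le k<2K$, and suppose that $e_i\le2E$ for $K\le i\le k$. Summing the bounds on $p_i$, and using $E_l\le2^{j-l}E$ for $l\le j$, we get
$$\|\lambda_k\|\lesssim K\sqrt E\lesssim k\sqrt\delta\le\eta k^2/T.\tag{B.9}$$
For large $T$, (B.3) then gives a constant $c_2>0$ with
$$\xi_{k,i}\lesssim e^{-c_2\eta k^2}\qquad(i\notin J).\tag{B.10}$$
We can write $(\lambda_{k+1},p_{k+1})=\Phi(\lambda_k,p_k+d_k)$, where
$$d_k=-(1-\beta_k)p_k+(1-\gamma_k)\nabla\Psi(\lambda_k)-\gamma_k\eta\sum_{i\notin J}\xi_{k,i}a_i .$$
The first term is $-p_k/k+\mathcal O(\sqrt E/k^2)$, and $k\ge T$. The second is $\mathcal O(\sqrt{\delta E}/k)$ by Lemma B.2(a). For the third, put $t=k\sqrt{\eta/\Lambda}\ge T2^j$. Since $E\ge2^{-j}\delta$,
$$\eta k\,e^{-c_2\eta k^2}/\sqrt E\le t^2e^{-c_2t^2}\lesssim1/T .$$
Altogether,
$$d_k=-p_k/k+\mathcal O(\varepsilon\sqrt E/k).\tag{B.11}$$

*Step 2: Energy balance.* One step changes $p$ by $\mathcal O(\varepsilon\sqrt E)$ and $\Psi$ by $\mathcal O(\sqrt\delta E)$. Hence $e_{k+1}\le3E$. Let $H$ be the function of Lemma B.4 for this $E$. By that lemma and (B.11),
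$$H(\lambda_{k+1},p_{k+1})-H(\lambda_k,p_k)=-\frac{\|p_k\|^2}k+\mathcal O\Big(\frac{\varepsilon E}k+\eta\|\xi_k\|_1E^\nu\Big).$$
By Lemma B.1(b), the last terms sum to $\mathcal O(\eta KE^\nu)$. The choice of $\nu$ gives, for small $\delta$,
$$\eta KE^{\nu-1}\le2T\sqrt\delta\;2^j(1-\kappa)^{j(\nu-1)}\le2T\sqrt\delta\le\varrho .$$
Summing, and comparing $H$ with the energy at the two endpoints, we obtain
$$e_{i_2}+\sum_{i=i_1}^{i_2-1}\frac{\|p_i\|^2}i\le e_{i_1}+C\varepsilon E\qquad(K\le i_1\le i_2\le k+1).\tag{B.12}$$
In particular, $e_{k+1}\le2E$. By induction on $k$, this bound and (B.12) hold throughout $[K,2K]$.

*Step 3: Contraction.* Suppose that $e_{2K}>(1-\kappa)E$. For small $\kappa$, (B.12) then gives
$$\sum_{k=K}^{2K-1}\|p_k\|^2\lesssim\kappa KE,\qquad e_k\ge E/2\quad(K\le k\le2K).\tag{B.13}$$
Take $\mu$ from Lemma B.2(b) with $\theta=1/(T2^j)$. Then $\Psi(\mu)\le\varepsilon E$ and $\|\mu\|\lesssim T\Lambda2^{j/2}\le K\sqrt E$. By convexity,
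$$\Psi(\lambda_k)\le\varepsilon E+\langle p_k-p_{k+1}+d_k,\ \lambda_k-\mu\rangle .$$
Multiply by $\chi_k:=\min\{k-K,\,2K-1-k\}/K$ and sum over $K\le k<2K$. The weights vanish at both ends, so summation by parts gives
$$\sum_k\chi_k\langle p_k-p_{k+1},\lambda_k-\mu\rangle=\sum_{k=K+1}^{2K-1}\Big(\chi_{k-1}\|p_k\|^2+(\chi_k-\chi_{k-1})\langle p_k,\lambda_k-\mu\rangle\Big).$$
Now use $|\chi_k-\chi_{k-1}|\le1/K$, (B.9), (B.11) and (B.13):
$$\sum_k\chi_ke_k\lesssim\varepsilon KE+\sum_k\|p_k\|^2+\sqrt E\sum_k\|p_k\|\lesssim\sqrt\kappa\,KE .$$
But $\sum_k\chi_k\ge K/8$, so the left side is at least $KE/16$ by (B.13). This is a contradiction for small $\kappa$. Thus $e_{2K}\le E_{j+1}$, which completes the proof of (B.8).

*Step 4: Rate and limit.* The parameters are now fixed. We have $\|p_k\|^2\lesssim\delta$ for all $k$, so
$$\|Ax_k-b_+\|^2=\frac{4\|p_k\|^2}{\eta^2(k+1)^2}\lesssim\frac\Lambda{\eta k^2}.$$
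By (2), Lemma B.1(b) and (B.10),
$$k^2\langle g,x_k\rangle\lesssim k_0\sum_{i\le k_0}\|\xi_i\|_1+\sum_{i>k_0}i\,e^{-c_2\eta i^2}\lesssim k_0^2+\frac1\eta\lesssim\frac\Lambda\eta .$$
The rate follows from (B.1).

Finally, (B.8) gives $\Psi(\lambda_k)\to0$. Lemma B.2(a) and (B.10) then imply $\xi_k\to x_\infty$. By (2), also $x_k\to x_\infty$. ∎

## C PROOF OF THEOREM 2.3

We choose a small $\varepsilon>0$, then a large $H_0$, and then a large $P_0$. Implied constants depend only on $A,b,v,\Theta$, and not on these choices.

Let $Q:=A^\top A$, with columns $Q_\iota$, and let $c:=A^\top b$. We regard $y_k:=\log(\eta\xi_k)$ as a smooth function of $s:=\log\eta-\Lambda$. Primes denote derivatives in $s$. The scheme becomes
$$y_0=s\mathbf 1+\log v,\qquad y_{k+1}-y_k=\eta\sigma_kc-\sum_{j\le k}\sigma_k\omega_{jk}\,Qe^{y_j}.\tag{C.1}$$
Define
$$G(j,k):=\sum_{r=j}^{k-1}\sigma_r\omega_{jr},\qquad\Gamma(j,k):=\sum_{r=j}^{k-1}\frac{j+1}{r+1}.$$
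Then $G\lesssim\Gamma$, and $G(j,k)\asymp\Gamma(j,k)$ for $j\ge1$. Summing and differentiating (C.1) gives
$$y_k'=\mathbf 1-\sum_{j<k}G(j,k)\,Q(e^{y_j}\odot y_j').\tag{C.2}$$
For $j<k$ and $j\le m\le k$, we have
$$\max\{1,\log(1+k-j)\}\le\Gamma(j,k)\le k-j,\qquad\Gamma(j,k)=\Gamma(j,m)+\frac{j+1}{m+1}\Gamma(m,k).\tag{C.3}$$

The next definition describes parameter intervals on which a single overshoot dominates the whole history.

**Definition C.1.** A *piece* consists of a compact interval $\mathcal I$, a time $m$ with $\eta m\ge1/\varepsilon$, an index $\iota$ and a height $H\ge H_0$. With $Y:=y_{m,\iota}$ and $W:=e^H$, we require that $Y$ maps $\mathcal I$ diffeomorphically onto $[H,H+1]$, and that on $\mathcal I$,
$$\frac{|s|}m+\eta m+\sum\nolimits^*e^{y_{j,l}}\le\varepsilon W,\tag{C.4}$$
$$1+\sum\nolimits^*\big(1+\Gamma(j,m)\big)\,e^{y_{j,l}}|y_{j,l}'|\le\varepsilon W|Y'| .\tag{C.5}$$
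The starred sums run over all $j\le m$ and all $l$ with $(j,l)\ne(m,\iota)$.

By (C.1)–(C.3), on a piece we have
$$y_m\le(H+1)\mathbf 1,\qquad\|y_m\|\lesssim\varepsilon Wm,\qquad\|y_m'\|\lesssim\varepsilon W|Y'| .\tag{C.6}$$

### C.1 From one overshoot to the next

Fix a piece and put $h:=W^{1/4}$. For $s\in\mathcal I$, let $\hat k(s)$ be the first $k>m$ with $\max_ly_{k,l}>-h$.

**Lemma C.2.** *The time $\hat k$ is finite, and there is a constant $c_3>0$ such that*
$$\|e^{y_j}\|_1\lesssim(1+j-m)^{-c_3W}+e^{-h-(k-j)}\qquad(m<j<k\le\hat k).\tag{C.7}$$
*Moreover,*
$$\eta\hat k\lesssim W,\qquad\sum_{k\in\hat k(\mathcal I)}\frac1{\Gamma(m,k)}\lesssim\sqrt W .\tag{C.8}$$

*Proof.* Provisionally, let $\hat k$ also stop at the first $k$ with $\sum_{m<j\le k}\|e^{y_j}\|_1>1$. For $m\le k<\hat k$, the terms with $j>m$ in (C.1) then sum to $\mathcal O(1)=\mathcal O(\varepsilon\eta\sigma_k)$. Together with (C.4), this gives
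$$y_{k+1}-y_k=\eta\sigma_k\big(c+\mathcal O(\varepsilon)\big)-\sigma_k\omega_{mk}e^Y\big(Q_\iota+\mathcal O(\varepsilon)\big).\tag{C.9}$$
We show that on $m<j<\hat k$, each coordinate passes through two phases, either of which may be empty:

1. it is at most $-c_3W\Gamma(m,j)$;
2. afterwards, it increases by at least $1$ per step.

Since all coordinates are at most $-h$ on this range, (C.7) then follows from (C.3).

*Case 1: $Q_\iota$ has a negative entry.* For $m\le k<2m$, we have $\eta\sigma_k\lesssim\varepsilon W$ and $\sigma_k\omega_{mk}e^Y\asymp W$. Until time $\min\{\hat k,2m\}$, coordinate $l$ therefore moves by an amount $\asymp W$ per step, with sign opposite to $Q_{l\iota}$. Since $\|y_m\|\lesssim\varepsilon Wm$, this forces $\hat k\le2m$. The falling coordinates start below $H+1$ and are in the first phase. The rising ones are in the second.

*Case 2: all entries of $Q_\iota$ are positive.* Let $q_0$ be the smallest entry. Put $T_k:=\eta\sum_{r=m}^{k-1}\sigma_r$ and $B_k:=G(m,k)e^Y$. For $m<k\le\hat k$,
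$$y_k=y_m+T_k\big(c+\mathcal O(\varepsilon)\big)-B_k\big(Q_\iota+\mathcal O(\varepsilon)\big).$$
For $2m\le k<\hat k$, we have $\|y_m\|\lesssim\varepsilon B_k$, and the coordinate with the largest $c_l>0$ is still negative. Hence
$$\eta k^2\lesssim T_k\lesssim B_k\qquad(2m\le k<\hat k).\tag{C.10}$$
As $B_k$ grows only logarithmically in $k$, the time $\hat k$ is finite.

Call $(k,l)$ *shallow* if $m<k\le\hat k$ and $y_{k,l}>-q_0B_k/2$. Since $y_{m,l}\le H+1\le\varepsilon B_k$, a shallow pair satisfies
$$T_k(c_l+C\varepsilon)\ge q_0B_k/4 .$$
Comparing the summands of $T_k$ and $B_k$ gives $T_k/B_k\lesssim\eta k^2/(mW)\le\varepsilon(k/m)^2$. So a shallow pair has
$$k/m\gtrsim\varepsilon^{-1/2},\qquad(\eta k)^2\gtrsim\eta mW\ge W.\tag{C.11}$$
If also $k<\hat k$, then (C.10) gives $T_k\asymp B_k$ and $c_l\gtrsim1$. Using $B_k\gtrsim Wm\log(k/m)$, we find
$$\sigma_k\omega_{mk}e^Y\lesssim\frac{Wm}k\lesssim\frac{B_k}{k\log(k/m)}\lesssim\frac{\eta k}{\log(1/\varepsilon)} .$$
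By (C.9), $y_{k+1,l}-y_{k,l}\gtrsim\eta k\ge1/\varepsilon$. A shallow coordinate therefore increases by at least $1$ per step and stays shallow. This establishes the two phases.

*Removing the provisional rule.* In both cases, (C.7) gives $\sum_{m<j<\hat k}\|e^{y_j}\|_1\lesssim e^{-h}$. If $y_{\hat k}\le-h\mathbf 1$, the sum including $j=\hat k$ would still be less than $1$. So $\hat k$ agrees with its original definition.

*Proof of* (C.8) *in Case 1.* We have $\eta\hat k\le2\eta m\le 2\varepsilon W$. Put
$$d(s):=\min_{l:\,Q_{l\iota}<0}\max\{-y_{m,l}(s),0\}.$$
The rising coordinates have speed $\asymp W$, so $\hat k-m\asymp1+d/W$. By (C.6), $d$ varies by $\mathcal O(\varepsilon W)$ over $\mathcal I$. Thus all values of $\hat k-m$ are within a constant factor of each other. Since $\Gamma(m,k)\ge(k-m)/2$ for $k\le2m$, the sum in (C.8) is $\mathcal O(1)$.

*Proof of* (C.8) *in Case 2.* A coordinate exceeding $-h$ is shallow, so (C.11) gives $\hat k>2m$ and $\eta\hat k\gtrsim\sqrt W$. Applying (C.10) at $\hat k-1$ gives
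$$\eta\hat k^2\lesssim W\Gamma(m,\hat k)\le W\hat k .$$
This proves the first bound. The sum in (C.8) is at most a constant times $\sum_{k\gtrsim\sqrt W/\eta}W/(\eta k^2)\lesssim\sqrt W$. ∎

**Lemma C.3.** *Every piece contains finitely many pieces with disjoint interiors that cover it except for a set whose image under $Y$ has measure $\mathcal O(W^{-1/4})$. Each new piece has a time $\hat m>m$, a height $\hat H\ge W^{1/4}$ and a function $\hat Y$ satisfying*
$$\eta\hat m\lesssim W,\qquad|\hat Y'|\asymp W\,\Gamma(m,\hat m)\,|Y'| .$$

*Proof. Step 1: Derivatives.* We claim that
$$y_k'=-G(m,k)\,e^YY'\,\big(Q_\iota+\mathcal O(\varepsilon)\big)\qquad(m<k\le\hat k).\tag{C.12}$$
The leading term is the contribution of the pair $(m,\iota)$ to (C.2). For $j\le m$, (C.3) gives $\Gamma(j,k)\le(1+\Gamma(j,m))\Gamma(m,k)$. By (C.5), the other terms with $j\le m$ and the vector $\mathbf 1$ thus contribute $\mathcal O(\varepsilon W\Gamma(m,k)|Y'|)$.

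For $m<j<k$, induction gives $\|y_j'\|\lesssim W\Gamma(m,j)|Y'|$. Also, by (C.3),
$$\Gamma(j,k)\,\Gamma(m,j)\le\min\{(1+j-m)^2,\ k-j\}\,\Gamma(m,k).$$
By (C.7), these terms contribute $\mathcal O(e^{-h}W\Gamma(m,k)|Y'|)$. For large $H_0$, this proves (C.12). Since we bounded all terms in absolute value, we also have
$$1+\sum_{j<k}\big(1+\Gamma(j,k)\big)\|e^{y_j}\odot y_j'\|_1\lesssim W\Gamma(m,k)|Y'| .\tag{C.13}$$

*Step 2: Removing parameters.* Let $U_k:=\{s\in\mathcal I:\hat k(s)\ge k\}$. The entries of $Q_\iota$ are nonzero and distinct. By (C.12), on $U_k$ each function $y_{k,l}$, and each difference $y_{k,l}-y_{k,l'}$ with $l\ne l'$, has a derivative with respect to $Y$ of fixed sign and of size $\asymp W\Gamma(m,k)$. Starting from $U_{m+1}=\mathcal I$, it follows inductively that every $U_k$ is an interval.

For each $k\in\hat k(\mathcal I)$, remove from $U_k\setminus U_{k+1}$ the points where one of these functions has absolute value at most $h$. What remains is a union of $\mathcal O(1)$ intervals. On each of them, a fixed coordinate $\hat Y$ of $y_k$ exceeds $h$, and it exceeds all other coordinates by more than $h$.

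Cut each such interval into compact intervals on which $\hat Y$ has a range $[\hat H,\hat H+1]$, discarding a remainder of range at most $2$. Set $\hat m=k$. By (C.8), the total loss, measured in the variable $Y$, is at most
$$\sum_{k\in\hat k(\mathcal I)}\frac{Ch}{W\Gamma(m,k)}\lesssim\frac h{\sqrt W}=W^{-1/4}.$$

*Step 3: The new intervals are pieces.* Put $\hat W:=e^{\hat H}\ge\exp(W^{1/4})$. By (C.4), (C.7) and (C.8), the new left side of (C.4) is $\mathcal O(W+e^{-h}\hat W)$. By (C.12) and (C.13), the new left side of (C.5) is $\mathcal O\big((1+e^{-h}\hat W)|\hat Y'|\big)$. Both conditions hold for large $H_0$, as do $\hat H\ge H_0$ and $\eta\hat m\ge1/\varepsilon$. ∎

### C.2 The first overshoot and the induction

**Lemma C.4.** *Apart from a fraction $\mathcal O(\log P/P)$, the parameters $s$ with $\Lambda\in[\Lambda_0,2\Lambda_0]$ are covered by pieces with disjoint interiors, on which $W\ge P^4$, $\eta m\asymp P$ and $\frac12\le Y'\le2$.*

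*Proof.* Since $1/\Lambda_0\le\eta\le1$, we have $-3\Lambda_0\le s\le-\Lambda_0$ and $\Lambda_0\ge P^2$. Put $h:=4\log P$ and $n_0:=\Lambda_0/P$. Let $\hat k$ be the first $k$ with $\max_ly_{k,l}>-h$. As before, provisionally also stop when $\sum_{j\le k}\|e^{y_j}\|_1>1$.

For $k<\hat k$, the increment in (C.1) is $\eta\sigma_kc+\mathcal O(1)$. Hence, for $k\le\hat k$,
$$y_k=s\mathbf 1+T_kc+\mathcal O(k+1),\qquad T_k:=\eta\sum_{r<k}\sigma_r\asymp\eta k^2 .$$
As $c$ has a positive entry and $\eta n_0^2=\Lambda_0$, we get $\hat k\lesssim n_0$.

If $y_{k,l}>-\Lambda_0/2$, then $T_kc_l\ge\Lambda_0/4$. This forces $k\asymp n_0$ and $c_l\gtrsim1$. From then until $\hat k$, the coordinate increases by an amount $\gtrsim P$ per step. For $k\le\hat k$, we therefore have
$$\sum_{j<k}(k-j)\|e^{y_j}\|_1\lesssim n_0^2e^{-\Lambda_0/2}+e^{-h}\lesssim P^{-4}.$$
This removes the provisional rule, so $\hat k\asymp n_0$. By (C.2) and induction, it also gives $y_k'=\mathbf 1+\mathcal O(P^{-4})$ for $k\le\hat k$.

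Let $\iota$ index the unique largest entry of $c$. At time $\hat k$, this coordinate leads all others by an amount $\gtrsim\Lambda_0$, which exceeds $h$. For each of the $\mathcal O(n_0)$ values $k$ of $\hat k$, remove the parameters with $\hat k=k$ and $|y_{k,\iota}|\le h$. Subdivide the rest as in Lemma C.3. The lost measure is $\mathcal O(hn_0)=\mathcal O(\Lambda_0\log P/P)$.

On each resulting interval, $W\ge e^h=P^4$. The left sides of (C.4) and (C.5) are $\mathcal O(P+e^{-h}W)$. So these intervals are pieces once $P\ge P_0$. ∎

*Proof of Theorem 2.3.* Call the pieces of Lemma C.4 the first generation, and apply Lemma C.3 repeatedly. By induction, a piece of generation $n$ satisfies
$$W^{1/4}\ge P_n,\qquad\frac{\max_{\mathcal I}|Y'|}{\min_{\mathcal I}|Y'|}\le C^n .$$
For the second bound, note that the factor $W\Gamma(m,\hat m)$ in Lemma C.3 is constant on each new piece.

Passing to generation $n+1$ thus loses a fraction at most $C^{n+1}/P_n$ of each piece, in Lebesgue measure. For large $P_0$, these fractions sum to $\mathcal O(1/P)$. Together with Lemma C.4, this gives the asserted bound on the exceptional set.

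Every remaining parameter lies in a nested sequence of pieces, apart from countably many endpoints. Let their times be $m_n$ and their sizes $W_n$. By (C.4), the entry $(m_n,\iota)$ dominates the average $z_{m_n}$. Also $a_\iota\ne0$, because $Q_{\iota\iota}\ne0$. Hence
$$\|Az_{m_n}\|\gtrsim\frac{W_n}{\eta m_n}.$$
The right side is $\gtrsim P^3$ for $n=1$. For $n\ge2$, it is $\gtrsim\exp(W_{n-1}^{1/4})/W_{n-1}$ by Lemma C.3. For large $P_0$, we conclude that $\|Az_{m_n}\|\ge P_n\to\infty$. ∎

## D PROOFS OF COROLLARY 2.5 AND PROPOSITION 2.6

*Proof of Corollary 2.5.* By Theorem 2.3, either $P<P_0$ or $\vartheta\le C\log P/P$. In both cases, $\eta\le C_\vartheta/\Lambda_0$.

As long as $\xi_j\le\mathbf 1$ for all $j<k$, the gradients $\nabla\ell(z_j)$ are bounded. Hence
$$\log\xi_k\le(-\Lambda+C+C\eta k^2)\mathbf 1 .$$
For small $c_1$ and large $\Lambda_0$, induction gives $\xi_k\le e^{-\Lambda/2}\mathbf 1$ for all $k\le c_1\Lambda$. The same bound holds for $z_k$. Since $\ell(0)>\ell_+$, continuity of $\ell$ gives the lower bound. The matching upper bound is Theorem 2.1. ∎

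*Proof of Proposition 2.6.* We combine Lemma B.1(a) with the usual relative smoothness argument (Bauschke et al., 2017). Let $R\ge\|v\|_1$, and suppose that $\|\xi_j\|_1\le R$ for $j\le k$. If $\eta\le1$ is small in terms of $R$, then $\|\xi_{k+1}\|_1\le2R$, and (B.2) gives
$$\tfrac\eta2\|A(\xi_{j+1}-\xi_j)\|^2\le\mathrm{KL}(\xi_{j+1},\xi_j)\qquad(j\le k).$$
Convexity and the three-point identity then yield, for all $x\ge0$,
$$\eta\big(\ell(\xi_{j+1})-\ell(x)\big)\le\mathrm{KL}(x,\xi_j)-\mathrm{KL}(x,\xi_{j+1}).$$
Taking $x=\xi_j$ shows that the loss is non-increasing. Taking $x=x^\circ$ and summing gives
$$\ell(\xi_j)-\ell_+\lesssim\frac\Lambda{\eta j}\qquad(1\le j\le k+1),$$
with a constant independent of $R$.

It remains to recover the bound on $\xi_{k+1}$. We have
$$\xi_{k+1}=x_0\odot\exp\big(A^\top\lambda-\eta(k+1)g\big),\qquad\lambda=-\eta\sum_{j\le k}(A\xi_j-b_+).$$
By (B.1), $\|\lambda\|\lesssim\sqrt{\eta\Lambda(k+1)}$ and $\|A\xi_{k+1}-b_+\|\lesssim\sqrt{\Lambda/(\eta(k+1))}$. Lemma B.1(a) now gives $\|\xi_{k+1}\|_1\le C$, with $C$ independent of $R$. Choosing $R\ge C$ closes the induction. ∎
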